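# Exact Conditions for Normal Laws of the Plug-in Estimator of Entropy over Classes of Mixing Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—Given a non-uniform distribution with finite entropy on a countable alphabet and an arbitrary mixing rate, this paper finds a necessary and sufficient condition for the plug-in estimator to be root-$n$ asymptotically normal about the entropy under every stationary sequence with that marginal and that strong mixing rate. Under absolute regularity, a weaker condition is necessary and sufficient, in the same sense, for normality about the mean. The order of the worst-case bias is also determined. On an infinite alphabet, the sufficient condition of Zhang and Zhang for independent samples turns out to be the exact condition for geometric mixing.**

***Index Terms*—Entropy, plug-in estimator, asymptotic normality, strong mixing, absolute regularity.**

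## I. Introduction

Let $\{p_k\}$ be a distribution on a finite or countably infinite alphabet $\mathscr X$, labelled so that $p_1\ge p_2\ge\cdots>0$. Let $\{X_t;t\in\mathbb Z\}$ be a strictly stationary sequence with this marginal, and write $P_t=p_{X_t}$ and $N_k=\sum_{t=1}^n1[X_t=k]$. Shannon's entropy and its plug-in estimator are

$$H=-\sum_kp_k\ln p_k,\qquad \hat H_n=-\sum_k\frac{N_k}{n}\ln\frac{N_k}{n}.$$

For iid samples, the normal law of $\hat H_n$ on a fixed finite alphabet is classical; see Basharin (1959). Paninski (2003) allowed the alphabet to grow with $n$.

For iid samples on an infinite alphabet, Antos and Kontoyiannis (2001) studied rates of convergence. Zhang and Zhang (2012) proved that $\sqrt n(\hat H_n-H)$ is asymptotically normal if, for some integers $K(n)\to\infty$,

$$E\ln^2P_0<\infty,\qquad K(n)=o(\sqrt n),\qquad \sqrt n\sum_{k\ge K(n)}p_k\ln p_k\to0. \tag{1}$$

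Yu and Miao (2026) obtained Berry–Esseen bounds under a stronger form of (1). Hashino and Tsukuda (2026) found the asymptotic bias for regularly varying tails. Mesner (2025) proved a normal law for a different estimator when $k^2p_k\to0$, and conjectured the same for $\hat H_n$.

For dependent samples, normal laws are available on finite alphabets; see, *e.g.*, Gabrielli, Galves and Guiol (2003). On an infinite alphabet the tail and the dependence interact, because rare letters may arrive in clusters.

This paper determines exactly which pairs of a non-uniform marginal and a mixing rate guarantee the normal law. No regular variation is assumed of either. In particular, the theorem of Zhang and Zhang holds under geometric strong mixing, with the same hypothesis (1) and the long-run variance. If $p_k\asymp k^{-\lambda}$ and the mixing rate is $j^{-\theta}$, the law is guaranteed if and only if $(\lambda-2)(\theta-1)>1$.

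## II. Main Results

Throughout, $\{p_k\}$ is non-uniform with $H<\infty$. The letter $C$ denotes absolute constants, and $N(0,0)$ is the point mass at zero.

For $j\ge1$, the strong mixing coefficient $\alpha_j$ is the supremum of $|\Pr(A\cap A')-\Pr(A)\Pr(A')|$ over $A\in\sigma(X_t;t\le0)$ and $A'\in\sigma(X_t;t\ge j)$. The absolute regularity coefficient $\beta_j\ge\alpha_j$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge j}$ and the product of their laws.

A *rate* is a sequence $1=a_0\ge a_1\ge\cdots$ tending to zero. Let $\mathscr M_\alpha$ be the class of stationary sequences with marginal $\{p_k\}$ and $\alpha_j\le a_j$ for all $j\ge1$. Define $\mathscr M_\beta\subset\mathscr M_\alpha$ likewise. With $T_k=\sum_{i\ge k}p_i$, put

$$L(u)=\min\{j\ge1:a_j\le u\},\qquad q(u)=p_k\ \text{ for }T_{k+1}<u\le T_k.$$

Thus $q$ is the nondecreasing quantile function of $P_0$, and for $0<u<1$ we have $L(u)>j$ exactly when $u<a_j$. The two conditions are

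$$\lim_{u\downarrow0}\frac{u^2L(u)}{q(u)}=0, \tag{A}$$

$$\int_0^1L(u)\ln^2q(u)\,du<\infty. \tag{B}$$

**Theorem 1.** *If (A) and (B) hold, then for every sequence in $\mathscr M_\alpha$ the series $\sigma^2=\sum_{j\in\mathbb Z}Cov(\ln P_0,\ln P_j)$ converges absolutely and*

$$\sqrt n(\hat H_n-H)\xrightarrow{D}N(0,\sigma^2).$$

*If either condition fails, there is a sequence in $\mathscr M_\beta$ for which $\sqrt n(\hat H_n-H)$ converges to no centered normal law.*

The next two theorems show that (B) governs the fluctuations and (A) the bias.

**Theorem 2.** *If (B) holds, then for every sequence in $\mathscr M_\beta$,*

$$\sqrt n(\hat H_n-E\hat H_n)\xrightarrow{D}N(0,\sigma^2).$$

*If (B) fails, there is a sequence in $\mathscr M_\beta$ for which no constants $c_n$ make $\sqrt n(\hat H_n-c_n)$ tight.*

**Theorem 3.** *Let*

$$B_n=\int_0^1\ln\Big(1+\frac{L(u)\wedge n}{n\,q(u)}\Big)du.$$

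*Every sequence in $\mathscr M_\alpha$ satisfies $0\le H-E\hat H_n\le CB_n$ for all $n$. Some sequence in $\mathscr M_\beta$ satisfies $H-E\hat H_n\ge(1-p_1)B_n/128$ for all $n$.*

The theorems are proved in reverse order, starting from the standard decomposition

$$\hat H_n-H=\frac{S_n}{n}-D_n,\qquad S_n=\sum_{t=1}^n(-\ln P_t-H),\qquad nD_n=\sum_kf_k(N_k), \tag{2}$$

where $\lambda_k=np_k$ and $f_k(y)=y\ln(y/\lambda_k)-y+\lambda_k$. Note that $0\le f_k(y)\le(y-\lambda_k)^2/\lambda_k$ and $ED_n=H-E\hat H_n$.

Three known results are needed. Lemma 1 is from Merlevède, Peligrad and Utev (1997), Lemma 2 from Doukhan, Massart and Rio (1994), and Lemma 3 from Goldstein (1979) and Berbee (1979). For a random variable $W\ge0$, write $Q_W(u)=\inf\{x:\Pr(W>x)\le u\}$.

**Lemma 1.** *If square integrable random elements $\xi,\eta$ of a separable Hilbert space generate $\sigma$-fields with strong mixing coefficient at most $a$, then*

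$$|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le C\int_0^aQ_{\|\xi\|}Q_{\|\eta\|}\,du.$$

**Lemma 2.** *Let $\{X_t\}\in\mathscr M_\alpha$ and $Y_t=g(X_t)$, with $EY_0=0$ and $\int_0^1LQ_{|Y_0|}^2\,du<\infty$. Then $\tau^2=\sum_{j\in\mathbb Z}EY_0Y_j$ converges absolutely, and the process $n^{-1/2}\sum_{1\le t\le nx}Y_t$, $0\le x\le1$, converges weakly to $\tau$ times a standard Brownian motion.*

**Lemma 3.** *On an enlarged probability space there is a copy $(X_t^*)_{t\ge1}$ of $(X_t)_{t\ge1}$, independent of $(X_t)_{t\le0}$, such that $\Pr(X_j^*\ne X_j)\le\beta_j$ for all $j\ge1$.*

Since $q\le p_1<1$, condition (B) implies $\sum_ja_j=\int_0^1L\,du<\infty$. Hence under (B), Lemma 2 applies to $S_n$.

All the lower bounds but one come from a moving minimum, a type of process familiar in extreme value theory. Let $\ell:(0,1)\to\{1,2,\dots\}$ be measurable with $\ell(u)\le L(2u)$. Let $\Pi$ be a Poisson process on $\mathbb Z\times(0,1)$ with intensity

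$$\nu=\text{counting measure}\times\frac{du}{(1-u)\ell(u)}.$$

A point $(r,u)$ has *level* $u$ and *covers* the times $r,\dots,r+\ell(u)-1$. Let $U_t$ be the lowest level among the points covering $t$. Set $X_t^\ell=k$ when $T_{k+1}<U_t\le T_k$.

**Lemma 4.** *The sequence $X^\ell$ has the following properties.*

*(a) It belongs to $\mathscr M_\beta$, and $\beta_j=0$ for $j\ge\sup\ell$.*

*(b) If $\ell=\ell'$ on $[v,1)$, the laws of the first $n$ terms of $X^\ell$ and $X^{\ell'}$ are within $2nv$ in total variation.*

*(c) $\displaystyle ED_n\ge\frac1{64}\int_0^{(1-p_1)/2}\ln\Big(1+\frac{\ell\wedge n}{nq}\Big)du$.*

*(d) If $E\ln^2P_0<\infty$, then $\displaystyle\liminf_n\frac{Var(S_n)}n\ge p_1^2\int_0^1\ell\,\ln^2(p_1/q)\,du$.*

*Proof.* The levels of the points covering $t$ form a Poisson process with intensity $du/(1-u)$. So $U_t$ is attained and uniformly distributed, and $X^\ell$ is stationary with marginal $\{p_k\}$.

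(a) Let $\Pi_1$ consist of the points covering both $0$ and $j$. The past $(X_t^\ell)_{t\le0}$ is determined by the points with $r\le0$. The future $(X_t^\ell)_{t\ge j}$ is determined by $\Pi_1$ and the points with $r\ge1$. Recomputing the future with an independent copy of $\Pi_1$ makes it independent of the past, so $\beta_j\le2\Pr(\Pi_1\ne\emptyset)$. A point of $\Pi_1$ has $j<\ell(u)\le L(2u)$, which forces $U_0<a_j/2$. Both claims follow.

(b) Use the same points of level at least $v$ for both sequences. The samples agree unless one of the $2n$ minima is below $v$.

For the other two parts, let $F(\Pi)\ge0$ be integrable and put $m(z)=EF(\Pi\cup\{z\})-EF(\Pi)$. Let $G=\sum_{z\in\Pi}\vartheta(z)$, where $\vartheta\ge0$ is bounded and vanishes off a set of finite $\nu$-measure. The Mecke and exponential formulas (see Last and Penrose (2017)) give

$$E(FG)=\int\vartheta\,(EF+m)\,d\nu,\qquad \ln Ee^G=\int(e^\vartheta-1)\,d\nu. \tag{3}$$

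Let $c(z)$ be the number of times in $[1,n]$ covered by $z$. For a fixed $u$, exactly $n+\ell(u)-1$ of the numbers $c(r,u)$ are nonzero. Their sum is $n\ell(u)$, so their average is at least $(\ell(u)\wedge n)/2$.

(c) Take $F=N_k$ with $T_k\le3/4$. Adding a point with level in $(T_{k+1},T_k]$ changes a covered letter exactly when $U_t>T_k$, and changes it to $k$. For such points, $m=(1-T_k)c\ge c/4$. Put $\vartheta=\ln(1+m/\lambda_k)$ on these points and $\vartheta=0$ elsewhere. The variational inequality for relative entropy, (3), and $\ln(1+x)\ge2x/(2+x)$ give

$$\begin{aligned}Ef_k(N_k)&\ge E(N_kG)-\lambda_k\ln Ee^G=\int\Big[(\lambda_k+m)\ln\Big(1+\frac m{\lambda_k}\Big)-m\Big]d\nu\\&\ge\frac18\int c\ln\Big(1+\frac c{4\lambda_k}\Big)d\nu\ge\frac n8\int_{T_{k+1}}^{T_k}\ln\Big(1+\frac{\ell\wedge n}{8\lambda_k}\Big)du.\end{aligned}$$

Here the $\nu$-integrals run over levels in $(T_{k+1},T_k]$, and the last step is Jensen's inequality in $r$.

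Now use $\ln(1+x/8)\ge\frac18\ln(1+x)$ and sum over $k$. The largest $T_k$ not exceeding $3/4$ equals $1-p_1$ if $p_1\ge1/4$, and exceeds $1/2$ otherwise. This proves (c).

(d) Take $F=S_n+nH$. Then $m(r,u)=c(r,u)g(u)$, where

$$g(u)=\int_u^1\ln\frac{q(v)}{q(u)}\,dv\ge p_1\ln\frac{p_1}{q(u)}.$$

Let $\vartheta$ be $m$ restricted to levels in $[\varepsilon,1-\varepsilon]$. By (3), $Cov(F,G)=\int\vartheta^2d\nu=Var(G)$, so $Var(F)\ge\int\vartheta^2d\nu$. Letting $\varepsilon\downarrow0$ and applying the Cauchy–Schwarz inequality in $r$,

$$\frac{Var(S_n)}n\ge\int_0^1\frac{n}{n+\ell-1}\,\ell g^2\,du.$$

Monotone convergence gives (d). □

*Proof of Theorem 3.* For the lower bound take $\ell(u)=L(2u)$ in Lemma 4(c). Since $q(u)\le q(2u)$, the bias is at least $1/128$ times the part of the integral $B_n$ over $(0,1-p_1)$. The integrand is nonincreasing, so that part is at least $(1-p_1)B_n$.

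The upper bound writes the interaction of two blocks as an inner product. The same Hilbert structure underlies the embedding of the Jensen–Shannon divergence by Fuglede and Topsøe (2004). Fix $n$.

*Step 1: Laplace transforms.* We have

$$f_k(y)=\int_{\lambda_k}^y\frac{y-x}{x}\,dx\le4\int_{\lambda_k}^y\frac{y-x}{x+\lambda_k}\,dx.$$

This is clear for $y\ge\lambda_k$. For $y<\lambda_k$ the right side is at least $(y-\lambda_k)^2/\lambda_k$. By Taylor's formula, the last integral equals

$$\int_0^\infty\big[e^{-sy}-e^{-s\lambda_k}+s(y-\lambda_k)e^{-s\lambda_k}\big]e^{-s\lambda_k}\frac{ds}{s^2},$$

whose integrand is nonnegative.

Let $\mu$ be the measure on pairs $(k,s)$ given by $e^{-s\lambda_k}s^{-2}ds$ for each $k$. For a finite set $I$ of times, let $N_k(I)$ count the letter $k$ in $I$, and put $Z_I(k,s)=e^{-sN_k(I)}$. Define

$$\phi_w=EZ_{[1,w]},\qquad A_w=\int(\phi_w-e^{-swp_k})\,d\mu.$$

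The integrand is nonnegative by Jensen's inequality. Tonelli's theorem gives $nED_n\le4A_n$. Since $\phi_1-e^{-sp_k}\le p_k(e^{-s}-1+s)$,

$$A_1\le\sum_kp_k\int_0^1\frac{1-x}{x+\lambda_k}\,dx\le\sum_kp_k\ln\Big(1+\frac1{\lambda_k}\Big)\le B_n. \tag{4}$$

*Step 2: adjacent blocks.* Let $I=[1-l,0]$ and $J=[1,r]$. Since $e^{-swp_k}\le\phi_w\le1$,

$$A_{l+r}\le A_l+A_r+\Gamma,\qquad \Gamma=\int(\phi_{l+r}-\phi_l\phi_r)\,d\mu.$$

Here $\Gamma$ is the covariance, in the sense of Lemma 1, of $1-Z_I$ and $1-Z_J$ in $L^2(\mu)$. These elements are bounded: from $1-e^{-sN}\le1\wedge sN$, every finite $I$ satisfies

$$\|1-Z_I\|^2\le\sum_k\min\Big(2N_k(I),\frac{N_k(I)^2}{\lambda_k}\Big)\le2\sum_{t\in I}\Big(1\wedge\frac{|I|}{nP_t}\Big). \tag{5}$$

For $i\ge0$ put $J_i=J\cap[2^i,2^{i+1})$ and $I_i=\{t\in I:2^i\le1-t<2^{i+1}\}$. Telescoping from the far ends gives $1-Z_I=\sum_h\xi_h$ and $1-Z_J=\sum_i\eta_i$, where

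$$\xi_h=(1-Z_{I_h})\prod_{h'>h}Z_{I_{h'}},\qquad\eta_i=(1-Z_{J_i})\prod_{i'>i}Z_{J_{i'}}.$$

The element $\xi_h$ depends only on times $t\le1-2^h$, and $\eta_i$ only on times $t\ge2^i$. They are therefore at least $2^m$ apart, where $m=\max(h,i)$. Put

$$\gamma_m=\int_0^{a_{2^m}}\Big(1\wedge\frac{2^m}{nq(u)}\Big)du.$$

The functional $\int_0^aQ_W\,du=\inf_{x\ge0}\{ax+E(W-x)^+\}$ is monotone and subadditive in $W$. Since $\|\eta_i\|\le\|1-Z_{J_i}\|$, (5) gives $\int_0^{a_{2^m}}Q^2_{\|\eta_i\|}du\le2^{i+1}\gamma_m$, and similarly for $\xi_h$. By Lemma 1 and the Cauchy–Schwarz inequality, the covariance of $\xi_h$ and $\eta_i$ is at most $C2^{(h+i)/2}\gamma_m$. Summing over $h$ and $i$,

$$A_{l+r}\le A_l+A_r+C\sum_{2^m\le\max(l,r)}2^m\gamma_m. \tag{6}$$

*Step 3: bisection.* Let $2^{b-1}<n\le2^b$. Halve $[1,n]$ repeatedly, as evenly as possible, down to single times. At depth $d$ there are at most $2^d$ splits, into pieces of length at most $2^{b-d-1}$. Thus (6) yields

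$$A_n\le nA_1+C\sum_{d<b}2^d\sum_{m<b-d}2^m\gamma_m\le nA_1+Cn\sum_{2^m<n}\gamma_m.$$

Finally $1\wedge y\le3[\ln(1+2y)-\ln(1+y)]$, so by telescoping

$$\sum_{2^m<n}\gamma_m=\int_0^1\sum_{2^m<L(u)\wedge n}\Big(1\wedge\frac{2^m}{nq(u)}\Big)du\le6B_n.$$

Together with (4), this gives $ED_n\le CB_n$. □

Theorem 2 requires a dependent counterpart of the variance bound of Devroye (1991). Variance bounds by coupling appear in Chazottes, Collet, Külske and Redig (2007), and doubling recursions in Ibragimov (1975). The proof below runs second and fourth moments together, so that only the sum of the coefficients enters.

**Lemma 5.** *Let $R$ be a set of letters of probability $\delta$, and suppose that $\Lambda=\delta+\sum_{j\ge1}(\beta_j\wedge\delta)\le1$. If $F:\mathscr X^n\to\mathbb R$ satisfies*

$$|F(x)-F(y)|\le\#\{t:x_t\ne y_t,\ \{x_t,y_t\}\cap R\ne\emptyset\}, \tag{7}$$

*then $Var\,F(X_1,\dots,X_n)\le Cn\Lambda$.*

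*Proof.* Let $v_i$ and $m_i$ be the suprema of $\|F-EF\|_2$ and $\|F-EF\|_4$ over functions of $2^i$ consecutive observations satisfying (7). They are finite and nondecreasing in $i$, with $v_0^2\le\delta$ and $m_0\le2\delta^{1/4}$. Put

$$c_0=\delta,\qquad c_h=2^h(\beta_{2^h}\wedge\delta)\ \ (h\ge1),\qquad e_i=\max_{h\le i}2^{(h-i)/6}c_h.$$

Then $\sum_hc_h\le2\Lambda$ and $\sum_ie_i\le C\Lambda$. Also $c_h\le e_h\le2^{(i-h)/6}e_i$ for $h\le i$.

Let $w=2^i$, and let $F=F(X_{1-w},\dots,X_w)$ satisfy (7). Obtain $F^*$ by replacing $X_1,\dots,X_w$ with the copy in Lemma 3. Then $|F-F^*|$ is at most a sum of $w$ indicators, the $j$th having mean at most $2(\beta_j\wedge\delta)$. For $r=4/3$ and $r=4$, Minkowski's inequality gives

$$\|F-F^*\|_r\le C\sum_{h\le i}2^{h(1-1/r)}c_h^{1/r}\le C2^{i(1-1/r)}e_i^{1/r}. \tag{8}$$

Write $F^*-EF^*=G_1+G_2$, where $G_1$ is its conditional expectation given the first half. Then $G_1$ is a centered function of the first half satisfying (7). Conditionally on the first half, $G_2$ is a centered function of the second half satisfying (7). Hence

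$$Var(F^*)\le2v_i^2,\qquad E(F^*-EF^*)^4\le2m_i^4+4v_im_i^3+6v_i^4\le(2^{1/4}m_i+2v_i)^4.$$

Now use (8), the identity $Var(F)-Var(F^*)=Cov(F-F^*,F+F^*)$, and Hölder's inequality. They give

$$m_{i+1}\le2^{1/4}m_i+2v_i+C2^{3i/4}e_i^{1/4},\qquad v_{i+1}^2\le2v_i^2+C2^{i/4}e_i^{3/4}m_{i+1}.$$

Let $n\le2^b<2n$ and $x=\max_{i\le b}2^{-i/2}v_i$. Iterating the first recursion gives $m_{i+1}\le C(2^{i/2}x+2^{3i/4}e_i^{1/4})$ for $i<b$. The second then becomes

$$2^{-i-1}v_{i+1}^2\le2^{-i}v_i^2+C\big(x2^{-i/4}e_i^{3/4}+e_i\big).$$

Summing gives $x^2\le C\Lambda+Cx\Lambda^{3/4}$. Since $\Lambda\le1$, it follows that $x^2\le C\Lambda$. The variance in question is at most $v_b^2\le2nx^2$. □

*Proof of Theorem 2.* Assume (B). By (2) and Lemma 2, it suffices to show that $nE|D_n-ED_n|=o(\sqrt n)$. Let $R=\{k:p_k\le n^{-1/3}\}$ have probability $\delta_n$. Then $\delta_n\to0$, and so

$$\varepsilon_n=\int_0^{\delta_n}L\ln^2q\,du\to0.$$

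Since $\sum_kCov(1[X_0=k],1[X_j=k])=\Pr(X_0=X_j)-\sum_kp_k^2\le\beta_j$, the letters outside $R$ contribute

$$E\sum_{k\notin R}f_k(N_k)\le n^{-2/3}\sum_kVar(N_k)\le2n^{1/3}\sum_{j\ge0}a_j=o(\sqrt n).$$

Up to a nonrandom term, the letters in $R$ contribute

$$\sum_{k\in R}N_k\ln N_k-\sum_{t=1}^n\big(1+\ln(nP_t)\big)1[X_t\in R]. \tag{9}$$

For $n\ge3$, the terms of the second sum are bounded in absolute value by $C|\ln P_t|1[X_t\in R]$. By Lemma 1, that sum has variance at most $Cn\varepsilon_n$.

The increments of $N\ln N$ on $\{0,\dots,n\}$ lie in $[0,1+\ln n]$. So the first sum in (9), divided by $1+\ln n$, satisfies (7). Moreover

$$\Lambda\le\int_0^{\delta_n}L\,du\le\frac{9\varepsilon_n}{\ln^2n}.$$

By Lemma 5, this sum also has variance at most $Cn\varepsilon_n$ for large $n$. The first assertion follows.

Now let (B) fail. Put $\kappa_n(r)=\sup_c\Pr(|\sqrt n\hat H_n-c|\le r)$. Tightness after centering would give an $r$ with $\kappa_n(r)>0.9$ for all $n$. Let $\zeta$ be standard normal.

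Suppose first that $E\ln^2P_0=\infty$, and take the iid sequence. Fix a large $K$, and condition on the positions and values of the observations exceeding $K$. Up to a conditionally constant term, $n\hat H_n$ is $M$ times the plug-in estimator computed from the other $M$ observations. These are iid on $\{1,\dots,K\}$, and $M/n\to1-T_{K+1}$ almost surely. The finite-alphabet normal law gives

$$\limsup_n\kappa_n(r)\le\Pr(s_K|\zeta|\le r),\qquad s_K^2=(1-T_{K+1})\,Var(\ln P_0\mid X_0\le K).$$

Since $s_K\to\infty$, we get $\kappa_n(r)\to0$ for every $r$.

Suppose next that $E\ln^2P_0<\infty$. By non-uniformity, $\ln(p_1/q)/\ln(1/q)$ is bounded away from zero near $u=0$. The failure of (B) and the monotonicity of $q$ then give

$$\int_0^vL(2u)\ln^2\frac{p_1}{q(u)}\,du=\infty\qquad\text{for every }v\in(0,1/2]. \tag{10}$$

If $\ell$ is bounded, then $X^\ell$ has a rate that is eventually zero, so the first assertion applies to it.

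Start with $\ell_0\equiv1$ and $v_0=1/2$. At stage $m$, obtain the bounded function $\ell_m$ by changing $\ell_{m-1}$ to $L(2u)$ on an interval $[w_m,v_{m-1})$. By (10) and Lemma 4(d), $w_m>0$ can be chosen so that $X^{\ell_m}$ has $\sigma\ge m$. Since $\Pr(|\zeta|\le1)<0.7$, there is an $n_m\ge m$ with $\kappa_{n_m}(m)\le0.7$ for this sequence. Then choose $0<v_m<\min(w_m,1/(20n_m))$.

The limit $\ell=\lim\ell_m$ agrees with $\ell_m$ on $[v_m,1)$. By Lemma 4(a) and (b), $X^\ell$ belongs to $\mathscr M_\beta$ and has $\kappa_{n_m}(m)\le0.8$ for every $m$. □

*Proof of Theorem 1.* Under (A), the function $\epsilon(u)=u^2L(u)/q(u)$ is bounded on $(0,1)$ and tends to zero at the origin. By dominated convergence,

$$\sqrt nB_n\le\int_0^{\sqrt n}\ln\Big(1+\frac{\epsilon(v/\sqrt n)}{v^2}\Big)dv\to0.$$

Theorem 3 gives $\sqrt nED_n\to0$ for every sequence in $\mathscr M_\alpha$. Since $D_n\ge0$, the normal law follows from (2), (B) and Lemma 2.

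If (B) fails, Theorem 2 supplies the required sequence. Suppose that (B) holds and (A) fails, so that $\epsilon(u_i)\ge c>0$ for some $u_i\downarrow0$. Let $n_i=\lceil L(u_i)/q(u_i)\rceil$. Then $n_i\ge c/u_i^2$ and $L(u_i)\le n_i\le2L(u_i)/q(u_i)$, so

$$\sqrt{n_i}B_{n_i}\ge\sqrt{n_i}\,u_i\ln\tfrac32\ge\sqrt c\,\ln\tfrac32.$$

For the extremal sequence of Theorem 3, $\sqrt n(H-E\hat H_n)$ therefore has a subsequential limit in $(0,\infty]$. By Theorem 2, $\sqrt n(\hat H_n-E\hat H_n)$ has a centered normal limit. Hence $\sqrt n(\hat H_n-H)$ has none. □

**Corollary 1.** *Let the alphabet be infinite.*

*(i) If $a_j=0$ for large $j$, then (A) and (B) both hold if and only if $k^2p_k\to0$.*

*(ii) If $a_j=\min(1,c\rho^j)$ with $c\ge1$ and $0<\rho<1$, then (A) and (B) both hold if and only if $k^2p_k\ln k\to0$. This is in turn equivalent to (1).*

*Proof.* Here $L(u)\asymp\ln^b(e/u)$, with $b=0$ in (i) and $b=1$ in (ii). So (A) says that $\omega(u)=o(q(u))$, where $\omega(u)=u^2\ln^b(e/u)$ is increasing. In particular (A) gives $q(u)\ge u^2$ near zero, and hence (B). Since $kp_{2k}\le T_k$, the condition $k^2p_k\ln^bk\to0$ is equivalent to

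$$kT_k\ln^bk\to0. \tag{11}$$

Under (A), $p_i/\omega(T_i)\to\infty$, while

$$\sum_{i<k}\frac{p_i}{\omega(T_i)}\le\int_{T_k}^1\frac{du}{\omega(u)}\le\frac{C}{T_k\ln^b(e/T_k)}.$$

Thus $kT_k\ln^b(e/T_k)\to0$. Then $T_k\le1/k$ eventually, and (11) follows.

Conversely, assume (11). Let $x=q(u)$ and $r=(x/\ln^b(1/x))^{1/2}$. For every $K$ we have $u\le\Pr(P_0\le x)\le Kx+T_K$. Taking $K=\lceil\varepsilon r/x\rceil$ gives $u\le(\varepsilon+o(1))r$ as $u\downarrow0$. So $\limsup\omega(u)/x\le\varepsilon^2$ for every $\varepsilon>0$, which is (A).

Finally let $b=1$. By Lemma 2 of Zhang and Zhang (2012), (1) implies $\sqrt n(\ln n)T_{K(n)}\to0$. Taking $n=k^2$ gives (11). Conversely, $k^2p_k\ln k\to0$ implies $E\ln^2P_0<\infty$ and $\sum_{i\ge k}p_i|\ln p_i|=o(1/k)$. So (1) holds if $K(n)/\sqrt n$ tends to zero slowly enough. □

The classical method of batch means turns Theorem 1 into confidence intervals that do not require knowledge of the rate.

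**Corollary 2.** *Assume (A) and (B), and let $\{X_t\}\in\mathscr M_\alpha$ have $\sigma>0$. Fix $d\ge2$. Let $s_n^2$ be the sample variance, with divisor $d-1$, of the plug-in estimators from $d$ consecutive blocks of length $\lfloor n/d\rfloor$. Then $\sqrt d(\hat H_n-H)/s_n$ converges in distribution to Student's $t$ with $d-1$ degrees of freedom.*

*Proof.* By stationarity, the remainder in (2) is $o_p(n^{-1/2})$ in each block and in the whole sample. Multiply all estimation errors by $\sqrt{n/d}$. By Lemma 2, the block errors converge jointly to independent $N(0,\sigma^2)$ variables, and the error of $\hat H_n$ converges with them to their average. □

**Example 1.** *Let $p_k\asymp k^{-\lambda}$ with $\lambda>1$, and $a_j=j^{-\theta}$ with $\theta>0$. The normal law about $H$ holds throughout $\mathscr M_\alpha$ if and only if $(\lambda-2)(\theta-1)>1$. The normal law about the mean holds throughout $\mathscr M_\beta$ if and only if $\theta>1$.*

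Here $q(u)\asymp u^{\lambda/(\lambda-1)}$ and $L(u)\asymp u^{-1/\theta}$. With $\chi=1/\theta+\lambda/(\lambda-1)$, condition (A) reads $\chi<2$ and condition (B) reads $\theta>1$. By Theorem 3, the worst-case bias is of order $n^{-1/\chi}$.

**Example 2.** *If $p_k\asymp e^{-\lambda k}$ with $\lambda>0$, the normal law about $H$ holds throughout $\mathscr M_\alpha$ if and only if $\sum_ja_j\ln^2a_j<\infty$.*

Here $q(u)\asymp u$, so the stated condition is (B). It implies $uL(u)\to0$, which is (A).

**Example 3.** *If $p_k\asymp1/(k^2\ln k)$, the normal law about $H$ holds for every stationary finitely dependent sequence. For each geometric rate, it fails for some sequence in $\mathscr M_\beta$.*

This follows from Corollary 1. It is the tail that Zhang and Zhang exhibited as lying just outside (1).

## III. Remarks

The converse statements concern classes. When (A) or (B) fails, particular sequences in the class may still obey the normal law. If $a_j=0$ for all $j\ge1$, the class contains only the iid sequence, and Corollary 1(i) includes the normal law conjectured by Mesner (2025). That case does not need Steps 2 and 3 of Theorem 3, where the difficulty caused by dependence lies.

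Condition (B) is the condition of Doukhan, Massart and Rio (1994) for the partial sums of $\ln P_t$. Its sharpness for partial sums was studied there and by Bradley (1997). Theorem 2 shows that under absolute regularity the nonlinear statistic $\hat H_n$ requires nothing more, even when its bias is far larger than $n^{-1/2}$.

The proof of Theorem 2 uses absolute regularity through the coupling in Lemma 5. Whether (B) alone gives the normal law about the mean throughout the larger class $\mathscr M_\alpha$ is not settled here.

## References

[1] A. Antos and I. Kontoyiannis. *Convergence properties of functional estimates for discrete distributions*, Random Structures and Algorithms, 19, 163-193, 2001.

[2] G. Basharin. *On a statistical estimate for the entropy of a sequence of independent random variables*, Theory Probab. Appl., 4, 333-336, 1959.

[3] H.C.P. Berbee. *Random Walks with Stationary Increments and Renewal Theory*, Mathematical Centre Tracts 112, Amsterdam, 1979.

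[4] R.C. Bradley. *On quantiles and the central limit question for strongly mixing sequences*, J. Theoret. Probab., 10, 507-555, 1997.

[5] J.-R. Chazottes, P. Collet, C. Külske and F. Redig. *Concentration inequalities for random fields via coupling*, Probab. Theory Related Fields, 137, 201-225, 2007.

[6] L. Devroye. *Exponential inequalities in nonparametric estimation*, in Nonparametric Functional Estimation and Related Topics, Kluwer, 31-44, 1991.

[7] P. Doukhan, P. Massart and E. Rio. *The functional central limit theorem for strongly mixing processes*, Ann. Inst. H. Poincaré Probab. Statist., 30, 63-82, 1994.

[8] B. Fuglede and F. Topsøe. *Jensen-Shannon divergence and Hilbert space embedding*, Proc. IEEE Int. Symp. Information Theory, 2004.

[9] D. Gabrielli, A. Galves and D. Guiol. *Fluctuations of the empirical entropies of a chain of infinite order*, arXiv:cond-mat/0308508, 2003.

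[10] S. Goldstein. *Maximal coupling*, Z. Wahrsch. Verw. Gebiete, 46, 193-204, 1979.

[11] T. Hashino and K. Tsukuda. *Asymptotic bias of the plug-in Shannon entropy estimator under a regularly varying occupancy model*, arXiv:2607.27721, 2026.

[12] I.A. Ibragimov. *A note on the central limit theorem for dependent random variables*, Theory Probab. Appl., 20, 135-141, 1975.

[13] G. Last and M. Penrose. *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[14] F. Merlevède, M. Peligrad and S. Utev. *Sharp conditions for the CLT of linear processes in a Hilbert space*, J. Theoret. Probab., 10, 681-693, 1997.

[15] O.C. Mesner. *The harmonic entropy estimator: minimax optimality and semiparametric efficiency for infinite alphabets*, arXiv:2505.20153, 2025.

[16] L. Paninski. *Estimation of entropy and mutual information*, Neural Comp., 15, 1191-1253, 2003.

[17] Z. Yu and Y. Miao. *Berry-Esseen bounds for estimators of entropy and diversity indices on countable alphabets*, arXiv:2604.11489, 2026.

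[18] Z. Zhang and X. Zhang. *A normal law for the plug-in estimator of entropy*, IEEE Trans. Inform. Theory, 58, 2745-2747, 2012.
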